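# Multiclass Boosting with Top-Down Decision Trees: Generalized Entropies, Margins, and Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many splits a greedy decision tree needs to reach error $\varepsilon$ on $K$ classes, when every pair of classes can be weakly separated with edge $\gamma$. For a broad family of separable entropies, we give a formula for the worst-case exponent of $1/\varepsilon$ that is tight up to constant factors. The best possible tree has exponent $\Theta(K/\gamma^2)$. Shannon entropy gives $\Theta(K\ln K/\gamma^2)$ and the Gini index gives $\Theta(K^2/\gamma^2)$. Tsallis entropies of order below $1$ are optimal, while those of order above $2$ need superpolynomially many splits with only three classes. When every class can be weakly separated from all the others, all these criteria are optimal.

## 1 Introduction

Decision trees are usually grown greedily: the learner repeatedly makes the split that most reduces an entropy of the labels. CART uses the Gini index (Breiman et al., 1984), and C4.5 is built on Shannon entropy (Quinlan, 1993). Kearns and Mansour (1999) showed that this procedure is a **boosting** algorithm. With two classes and tests of edge $\gamma$, their bounds on the number of splits are $(1/\varepsilon)^{O(1/\gamma^2\varepsilon^2)}$ for the Gini index, $(1/\varepsilon)^{O(\ln(1/\varepsilon)/\gamma^2)}$ for Shannon entropy, and $(1/\varepsilon)^{O(1/\gamma^2)}$ for a square-root criterion.

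Upper bounds alone do not tell us how much the choice of entropy matters. Even less is known with **many classes**. Existing multiclass analyses assume that every split makes a prescribed amount of progress on a multiclass objective (Takimoto and Maruoka, 2003; Choromanska and Langford, 2015; Choromanska et al., 2016). To our knowledge, the worst-case size of a greedy multiclass tree under ordinary binary weak learning has not been determined for any criterion.

We determine it for a family that includes the standard criteria. Our contributions are as follows.

- We prove matching upper and lower bounds under the two usual reductions to binary problems, one-vs-all and all-pairs. Under all-pairs, the answer is an explicit index of the entropy (§3).
- We show that the size is polynomial in $1/\varepsilon$ exactly for strongly concave entropies. We also show that the growth of the exponent in $K$ detects whether the loss generated by the entropy has a separation margin (§3).
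- We obtain the upper bounds from a potential that charges each split for the fragmentation it causes (§4).
- We obtain the lower bounds from fixed classes of tests that satisfy weak learning for every distribution, yet force the greedy learner along a prescribed tree (§5).

**Notation.** The simplex over $[K]$ is $\triangle^K$, and $q(p):=1-\|p\|_\infty$ is the error of predicting the most likely class under $p$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the parameter $L$ of assumption A.2 below. We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$.

## 2 Top-down trees and generalized entropies

An instance consists of a distribution on a space $\mathcal X$, a target $f:\mathcal X\to[K]$, and a class $\mathcal F$ of tests $s:\mathcal X\to\{0,1\}$. A node of a tree has a mass $m$ and a class distribution $p$.

At a node, a test has **rates** $a_i:=\Pr(s=1\mid \text{node},\,f=i)$. It sends a fraction $\tau:=\langle p,a\rangle$ of the mass to child $1$. Let $p'$ be the class distribution of a random child, so that $p'_i=p_ia_i/\tau$ with probability $\tau$ and $p'_i=p_i(1-a_i)/(1-\tau)$ otherwise. The **gain** of the test for a concave function $F$ is
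$$\Delta_F:=F(p)-\mathbb E F(p')\ge0 .$$
We assume that the rate vectors available at each node form a closed set, so that a best test exists.

**Definition 1 (Top-down learning; Kearns and Mansour, 1999).** The learner with entropy $H$ starts from a single leaf. While some leaf has $q(p)>0$, it makes the split maximizing $m\Delta_H$ over all leaves and tests, breaking ties arbitrarily. The error of a tree is $\sum_{\text{leaves}} m\,q(p)$.

The quantity $m\,q(p)$ is the mass of a node minus its largest class mass. It is therefore superadditive, and splitting never increases the error.

**Definition 2 (Weak learning).** Two sets are *$\gamma$-separated* if, for every distribution $\mu$ on the first and $\mu'$ on the second, some $s\in\mathcal F$ has $|\mu(s=1)-\mu'(s=1)|\ge\gamma$. An instance is

- **all-pairs** if every two classes are $\gamma$-separated;
- **one-vs-all** if every class is $\gamma$-separated from its complement.

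These are the binary problems of the two standard multiclass reductions (Allwein et al., 2000). One-vs-all implies all-pairs. For $K=2$ they coincide, and both follow from the weak hypothesis assumption of Kearns and Mansour with advantage $\gamma/2$.

All-pairs is what a multiclass margin provides. Suppose that $f$ is the argmax of $K$ scores, each a convex combination of tests, and that the winner always leads by $\gamma$. The difference of scores $i$ and $j$ is at least $\gamma$ on class $i$ and at most $-\gamma$ on class $j$. Averaging over $\mu$ and $\mu'$ then yields a test with edge $\gamma$.

We write $N_H^{\rm pair}$ and $N_H^{\rm ova}$ for the least number of splits that guarantees error at most $\varepsilon$ on every all-pairs, respectively one-vs-all, instance with $K$ classes and edge $\gamma$.

**Assumptions.** We consider separable entropies $H(p)=\sum_i h(p_i)$ with the following properties.

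- **A.1. Concavity.** $h$ is continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $h(0)=h(1)=0$. Its curvature $w:=-h''$ is positive and scaled so that $w(1)=1$.
- **A.2. Regularity.** For some $L\ge2$, the function $c(t):=t^2w(t)$ satisfies $\lambda^{L}c(t)\le c(\lambda t)\le\lambda^{1/L}c(t)$ for all $t,\lambda\in(0,1]$.
- **A.3. Monotonicity.** $w$ is nonincreasing or nondecreasing.

Our upper bounds do not use A.3.

**Examples.** The Tsallis (1988) entropy of order $\alpha>0$ has $h(t)=(t-t^\alpha)/(\alpha(\alpha-1))$ and $c(t)=t^\alpha$. It gives Shannon entropy as $\alpha\to1$ and the Gini index at $\alpha=2$. The modified Gini entropy $\sum_i\sqrt{p_i(C-p_i)}$ of Choromanska et al. (2016), with $C>2$, also satisfies A.1–A.3 after a shift and a rescaling. Neither operation affects the learner.

## 3 The size of greedy trees

We begin with a bound that applies to every tree, however it is built.

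**Proposition 1 (Lower bound for all trees).** *Let $K\ge2$ and $\gamma\le1/8$. There is a one-vs-all instance on which every tree with $t$ leaves and error at most $\varepsilon$ satisfies*
$$\log_2t\ \ge\ \frac{K}{32\gamma^2}\,\ln\frac1{4\varepsilon}.$$

From now on, $\gamma$ and $\varepsilon$ are below a small positive constant depending only on $L$. The upper bounds hold for all $\gamma\le1$ and $\varepsilon\le1/2$.

**Proposition 2 (One-vs-all).** *Under A.1–A.2, for every $K\ge2$,*
$$\ln N_H^{\rm ova}\asymp \frac{K}{\gamma^2}\ln\frac1\varepsilon .$$

Under all-pairs the entropy matters, through the following quantity.

**Definition 3 (Index of an entropy).** Let $M(t):=\int_t^1w=h'(t)-h'(1)$. The index of $H$ is
$$\kappa_H(K,\varepsilon):=\frac{K^2\,M(1/K)}{\min_{\varepsilon/K\le t\le1/K}w(t)},\qquad \kappa_H(K):=\lim_{\varepsilon\to0}\kappa_H(K,\varepsilon)\in(0,\infty].$$

The next proposition is our main result.

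**Proposition 3 (All-pairs).** *Under A.1–A.3, for every $K\ge3$,*
$$\kappa_H(K,\sqrt\varepsilon)\ln\frac1\varepsilon+\kappa_H(K,\varepsilon)\ \lesssim\ \gamma^2\ln N_H^{\rm pair}\ \lesssim\ \kappa_H(K,\varepsilon)\ln\frac1\varepsilon .$$
*In particular, if $w$ is nonincreasing, then uniformly in $K$, $\gamma$ and $\varepsilon$,*
$$\ln N_H^{\rm pair}\asymp\frac{K^2\,\big(h'(1/K)-h'(1)\big)}{\gamma^2\,|h''(1/K)|}\,\ln\frac1\varepsilon .$$

**Example: Tsallis entropies.** Table 1 evaluates these bounds. Shannon entropy misses the optimal exponent by a factor of order $\ln K$, and the Gini index by a factor of order $K$. For $\alpha>2$, the size is polynomial in $1/\varepsilon$ with two classes (Proposition 2), but exponential in a power of $1/\varepsilon$ with three.

**Table 1: Order of $\gamma^2\ln(\text{number of splits})$ in the worst case, for $K\ge3$.** The entry marked $\dagger$ is tight up to a factor $\ln(1/\varepsilon)$. All others are tight up to constants.

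| Criterion | One-vs-all | All-pairs |
|---|---|---|
| Best tree | $K\ln\frac1\varepsilon$ | $K\ln\frac1\varepsilon$ |
| Tsallis with $\alpha<1$; modified Gini | $K\ln\frac1\varepsilon$ | $K\ln\frac1\varepsilon$ |
| Shannon | $K\ln\frac1\varepsilon$ | $K\ln K\,\ln\frac1\varepsilon$ |
| Tsallis with $1<\alpha<2$ | $K\ln\frac1\varepsilon$ | $K^\alpha\ln\frac1\varepsilon$ |
| Gini | $K\ln\frac1\varepsilon$ | $K^2\ln\frac1\varepsilon$ |
| Tsallis with $\alpha>2$ | $K\ln\frac1\varepsilon$ | $K^\alpha\varepsilon^{2-\alpha}$ $^\dagger$ |

**Relation with separation margins.** The entropy $H$ generates a Fenchel-Young loss on score vectors $\eta$, namely $\max_p\{\langle\eta,p\rangle+H(p)\}-\eta_y$. This loss has a *separation margin* if it vanishes whenever $\eta_y$ exceeds all other scores by some fixed amount. Blondel et al. (2019, Propositions 6–8) show that, for separable $H$, this happens exactly when $M(0)=h'(0)-h'(1)$ is finite. The factor $M(1/K)$ in the index is their margin formula, truncated at scale $1/K$.

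**Proposition 4 (Strong concavity and margins).** *Assume A.1–A.3.*

1. *Fix $K\ge3$ and $\gamma$. Then $N_H^{\rm pair}$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\inf w>0$. In that case, the lower and upper limits of $\ln N_H^{\rm pair}/\ln(1/\varepsilon)$ as $\varepsilon\to0$ are both $\asymp\kappa_H(K)/\gamma^2$.*
2. *The loss generated by $H$ has a separation margin if and only if $\sum_{K\ge3}1/\kappa_H(K)<\infty$.*

Since $\sum 1/(K\ln K)$ diverges, **no entropy in our family whose loss has a margin can match Shannon entropy** for all $K$. The proofs of Propositions 1–4 are in Appendix B. They rest on the two tools that we present next.

## 4 A potential for greedy trees

The classical analysis tracks the total entropy of the tree and counts every split alike. Yet a split that removes a tiny piece of a node fragments the data much less than a balanced split does. To record this, we weight a node by $m^{1-\delta}$ instead of $m$.

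Let $\theta:=1/L$, let $\bar H:=Kh(1/K)$ be the maximum of $H$, and define
$$U(p):=q(p)^\theta+\frac{\sum_ip_i^\theta-1}{K^{1-\theta}}+\frac{H(p)}{\bar H}.$$
All three terms are concave and lie in $[0,1]$. The first registers progress in separating a majority class from the rest. The second registers progress among the small classes. The third covers nodes without a majority class.

**Proposition 5 (Greedy splits pay for their fragmentation).** *Assume A.1–A.2. Let $\kappa:=K$ for one-vs-all instances and $\kappa:=\kappa_H(K,\varepsilon)$ for all-pairs instances. Let $\delta:=c_0\gamma^2/\kappa$, where $c_0>0$ is small enough in terms of $L$. At any node with $q(p)\ge\varepsilon/2$, the children $p^1,p^0$ of a test maximizing $\Delta_H$ satisfy*
$$\tau^{1-\delta}U(p^1)+(1-\tau)^{1-\delta}U(p^0)\le U(p).$$

Thus such splits never increase $\sum_{\text{leaves}}m^{1-\delta}U(p)$. Once the impure leaves are light, the error must be small. The proof (§B.2) uses weak learning only for the conditional distributions at the nodes of the tree.

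## 5 Hard instances

An **$(i,\sigma)$-test** has rate $(1+\sigma)/2$ on class $i$ and rate $1/2$ on every other class. For small $\sigma$, its gain is close to $\sigma^2Q_i(p)/2$, where
$$Q_i(p):=c(p_i)(1-p_i)^2+p_i^2\sum_{j\ne i}c(p_j).$$
We want the learner to prefer such tests, with tiny $\sigma$, to the tests that witness weak learning.

**Definition 4 (Plans and certificates).** A *plan* consists of a prior with full support on $[K]$ and a binary tree, possibly infinite, whose internal nodes $v$ carry labels $(i_v,\sigma_v)$. A class $y$ drawn from the prior walks down the tree, taking branch $1$ at $v$ with probability $(1+\sigma_v\mathbf 1\{y=i_v\})/2$. This gives each node a mass $m_v$ and a class distribution $p^v$. We set
$$g_v:=\sigma_v^2\,Q_{i_v}(p^v),\qquad e_n:=\sum_{v\text{ at depth }n}m_v\,q(p^v).$$
A *certificate* for the pair $\{i,j\}$ is a family of functions $u_1,\dots,u_K$ from nodes to $[-\frac12,\frac12]$ such that:

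- each $u_y$ is a martingale along the walk of class $y$;
- $u_i$ and $u_j$ are constant, with $|u_i-u_j|\ge2\gamma$.

Its gain at $v$ is the gain at $p^v$ of a test with rates $\frac12+u_y(v)$.

**Proposition 6 (Forcing a plan).** *Assume A.1–A.2. There is $\sigma_0\in(0,0.1]$, depending only on $L$, with the following property. Suppose that a plan has a certificate for every pair of classes, and that at every internal node $v$:*

1. *$0<\sigma_v\le\sigma_0$;*
2. *$g_{v'}\le2g_v$ for every internal child $v'$ of $v$;*
3. *each of these certificates has gain at most $g_v/4$.*

*Then $e_n\ge2\varepsilon$ implies $\ln N_H^{\rm pair}\gtrsim n$.*

**Where the margin comes from.** The following heuristic explains the index; §B.5 gives the proof. Suppose that one class has probability $x$ and the others about $1/K$ each. All-pairs guarantees only a gain of order $\gamma^2c(1/K)$. The learner can therefore be made to move $x$ by martingale steps of variance about $\gamma^2c(1/K)/w(x)$. An excursion started near $1/K$ then lasts about $M(1/K)/(K\gamma^2c(1/K))$ steps on average. We can run $K$ excursions, one per class, while the error drops by only a constant factor.

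The difficulty is that the certificates must stay uninformative about whichever class is on its excursion. We achieve this by slowing down only a random half of the excursions.

## 6 Related work

**Binary trees.** The model, and the bounds quoted in §1, are due to Kearns and Mansour (1999). Dietterich et al. (1996) compared the criteria empirically, and Mansour and McAllester (1999) treated multiway splits. Blanc et al. (2022) proved a bound of $\exp(O(1/\gamma^2\varepsilon^2))$ that tolerates adversarial noise. For two classes, a lower bound like Proposition 1 goes back to Freund (1995) and Kearns and Mansour (1999). Lower bounds on greedy trees relative to the smallest tree for a given target (Blanc et al., 2020) address a different question.

**Multiclass trees.** Takimoto and Maruoka (2003) and Daumé III et al. (2017) define weak learning directly as a decrease in entropy. Choromanska and Langford (2015) assume that every node has a test with $\sum_ip_i|a_i-\tau|\ge\gamma$. The closest work to ours is Choromanska et al. (2016), who compare entropies under that assumption. They obtain upper bounds whose exponents grow as $\ln K$, $K$ and $K^{3/2}$ for the Shannon, Gini and modified Gini entropies. There, the entropy measures the tree but does not choose its splits. Moreover, $\sum_ip_i|a_i-\tau|\le2q(p)$, so the assumption cannot hold at nearly pure nodes. Definition 2 has no such restriction, and it leads to a different ranking of the three entropies.

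**Techniques.** The proof of Proposition 1 uses the change of measure familiar from bandit lower bounds (Auer et al., 2002). Controlling an adaptive partition through a power of the cell sizes is classical in approximation theory (Birman and Solomjak, 1967). The power-law terms of $U$ are multiclass relatives of the square-root criterion of Kearns and Mansour.

## 7 Conclusion

We determined the worst-case boosting exponent of greedy multiclass trees, up to constants, for every entropy satisfying A.1–A.3. Under one-vs-all weak learning, the entropy affects only the constant. Under all-pairs weak learning, the exponent is a truncated margin divided by a curvature, scaled by $K^2/\gamma^2$, and both standard criteria are suboptimal. We have not treated non-separable entropies or leading constants, and a factor $\ln(1/\varepsilon)$ remains between our bounds on $\ln N_H^{\rm pair}$ in the superpolynomial regime.

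# Appendix

## A Estimates on entropies and gains

By A.2, $c$ is increasing and $c\le1$. Moreover, $c$ and $w$ change by bounded factors when their argument does.

For $x\in(0,1]$ and $rx\in[0,1]$, the Bregman divergence of $-h$ is
$$d(rx,x):=h(x)+h'(x)(rx-x)-h(rx)=\int_1^r(r-v)\,\frac{c(xv)}{v^2}\,dv. \tag{1}$$
We ignore classes with $p_i=0$ and write $r_i:=p_i'/p_i$. Since $\mathbb Er_i=1$,
$$\Delta_H=\sum_i\mathbb E\,d(r_ip_i,p_i). \tag{2}$$

We use two auxiliary functions. The first is $\zeta(s):=s^2/2$ for $0\le s\le\frac12$ and $\zeta(s):=s/2-1/8$ for $s\ge\frac12$. It is convex, and $\zeta(s)\ge s^2/8$ on $[0,2]$. The second is
$$\varphi(r):=1-\theta+\theta r-r^\theta=\theta(1-\theta)\int_1^r(r-v)v^{\theta-2}\,dv .$$
Comparing limits at $0$, $1$ and $\infty$ gives
$$\varphi(r)\asymp\frac{(r-1)^2}{1+r},\qquad r\lesssim1+\varphi(r). \tag{3}$$

**Lemma 1.** *Assume A.1–A.2.*

1. $c(x)\,\zeta(|r-1|)\lesssim d(rx,x)\lesssim c(x)\max\{1,r\}^L(r-1)^2$.
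2. *If $x\le x_*\le1$, then $d(rx,x)\lesssim c(x_*)\,(x/x_*)^\theta\max\{1,rx/x_*\}^L\,\varphi(r)$.*
3. *For $t\le\frac12$ and $\lambda\le1$, we have $h(t)\asymp tM(t)\gtrsim t+c(t)$ and $h(\lambda t)\lesssim\lambda^\theta h(t)$. For all $t$, we have $h(t)\le L(1-t)$.*

**Proof.** *Part 1.* For the lower bound, restrict (1) to $|v-1|\le\frac12$, where $c(xv)/v^2\gtrsim c(x)$. For the upper bound with $r\ge1$, use $c(xv)/v^2\le r^Lc(x)$. For $r\le1$, use $v-r\le v(1-r)$ and $c(xv)\le v^\theta c(x)$. This gives
$$d(rx,x)\le Lc(x)(1-r)(1-r^\theta)\le Lc(x)(1-r)^2 .$$

*Part 2.* For $u$ between $x$ and $rx$, A.2 gives $c(u)\le c(x_*)(u/x_*)^\theta\max\{1,rx/x_*\}^L$. Insert this in (1).

*Part 3.* We have $h(t)=(1-t)\,d(0,t)+t\,d(1,t)$, where $d(0,t)\le Lc(t)$ and $d(1,t)=\int_t^1(1-u)w(u)\,du$.

Let $t\le\frac12$. Integrating over $[t,3t/2]$ shows $d(1,t)\gtrsim c(t)/t$, and integrating over $[\frac12,\frac34]$ shows $d(1,t)\gtrsim1$. Since $\int_{3/4}^1w\lesssim1$, we also get $d(1,t)\asymp M(t)$. This proves the first claim. The second follows from
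$$M(\lambda t)\le M(t)+c(t)\,t^{-\theta}\int_{\lambda t}^tu^{\theta-2}du\lesssim\lambda^{\theta-1}M(t).$$
The last follows from concavity and $-h'(1)=d(0,1)\le L$. ∎

Part 3 and Definition 3 give, for all $q\in[\varepsilon/2,1]$,
$$\bar H\asymp M(1/K)\gtrsim1+Kc(1/K),\qquad \kappa_H(K,\varepsilon)\gtrsim K+\frac{\bar H}{c(1/K)}+\frac{q^2}{c(q/K)}. \tag{4}$$

Now let $p$ be arbitrary and $q=q(p)$. By concavity and part 3, $H(p)\le h(1-q)+Kh(q/K)\lesssim q^\theta\bar H$. Also $\sum_ip_i^\theta-1\le K^{1-\theta}q^\theta$. Hence
$$q(p)^\theta\le U(p)\lesssim q(p)^\theta. \tag{5}$$

Define $R_p(a):=\sum_ic(p_i)(a_i-\langle p,a\rangle)^2$. This is a positive semidefinite quadratic form in $a$. It is unchanged when a constant is added to all coordinates, and it equals $Q_i(p)$ at the $i$-th basis vector.

**Lemma 2.** *Assume A.1–A.2.*

1. *Every test has $\Delta_H\gtrsim R_p(a)$. If all its rates lie in $[\frac14,\frac34]$, then also $\Delta_H\lesssim R_p(a)$.*
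2. *Let $p_1\ge p_2\ge\cdots$ and $q=1-p_1>0$. The best test has $\Delta_H\gtrsim\gamma^2c(p_2)$ under all-pairs, and $\Delta_H\gtrsim\gamma^2\big(c(p_2)+q^2c(p_1)\big)$ under one-vs-all.*
3. *There is $\sigma_0\in(0,0.1]$, depending only on $L$, such that the following holds for $p$ with full support and $\sigma\le\sigma_0$. An $(i,\sigma)$-test has gain between $0.45\,\sigma^2Q_i(p)$ and $0.55\,\sigma^2Q_i(p)$, and it changes every $Q_j$ by a factor between $1/1.1$ and $1.1$.*

**Proof.** *Part 1.* We have $\mathbb E|r_i-1|=2|a_i-\tau|$. The lower bound then follows from (2), Lemma 1.1 and Jensen's inequality for $\zeta$. For the upper bound, note that $r_i\le3$ and $|r_i-1|\le4|a_i-\tau|$.

*Part 2.* A test separating classes $1$ and $2$ has $|a_i-\tau|\ge\gamma/2$ for $i=1$ or $i=2$, and $c(p_1)\ge c(p_2)$. A test separating class $1$ from the rest has $|a_1-\tau|\ge\gamma q$. Apply part 1.

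*Part 3.* The children have probabilities $(1\pm\sigma p_i)/2$, and
$$r_i-1=\frac{\pm\sigma(1-p_i)}{1\pm\sigma p_i},\qquad r_j-1=\frac{\mp\sigma p_i}{1\pm\sigma p_i}\quad(j\ne i).$$
All ratios are $1+O(\sigma)$. By (1) and A.2, $d(r_jp_j,p_j)=(1+O(\sigma))\,c(p_j)(r_j-1)^2/2$ for every $j$. Summing gives $\Delta_H=(1+O(\sigma))\,\sigma^2Q_i(p)/2$. Finally, every $p_j$ is multiplied by $1+O(\sigma)$, and hence so is every $1-p_j$ and every $c(p_j)$. ∎

## B Proofs

### B.1 Proof of Proposition 1

**Instance.** Draw the class $y$ uniformly and let $\sigma:=4\gamma\le\frac12$. Given $y$, draw independent bits $s_{j,k}$, for $j\in[K]$ and $k\ge1$, with means $(1+\sigma\mathbf 1\{y=j\})/2$. These bits are the tests. Let $\mathcal X$ be the probability-one set of outcomes in which the running average of each sequence $(s_{j,k})_k$ converges to its mean given $y$.

Take any distribution $\mu$ on class $j$ and any $\mu'$ on its complement. By dominated convergence, the running average of $\mu(s_{j,k}=1)-\mu'(s_{j,k}=1)$ tends to $2\gamma$. Some term is therefore at least $\gamma$, and the instance is one-vs-all.

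**Change of measure.** We may assume that no path of the tree repeats a test. Let $\mathbb P$ be the joint law of the class and the leaf. Let $\mathbb P_0$ be their law when all tests are replaced by fair coins.

Under $\mathbb P_0$, the expected depth equals the entropy of the leaf in bits, so it is at most $\log_2t$. A test on class $j$ contributes $-\frac12\ln(1-\sigma^2)\le\sigma^2$ to the relative entropy when $y=j$, and nothing otherwise. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\frac{\sigma^2\log_2t}{K}.$$
The tree errs with probability $1-1/K\ge\frac12$ under $\mathbb P_0$, and at most $\varepsilon$ under $\mathbb P$. Data processing gives $\mathrm{KL}(\mathbb P_0\|\mathbb P)\ge\frac12\ln(1/\varepsilon)-\ln2$. Combining the two bounds proves the claim. ∎

### B.2 Proof of Proposition 5

Sort the classes so that $p_1\ge p_2\ge\cdots$, and let $q=1-p_1$. The best test has positive gain, so after swapping the children we may assume $0<\tau\le\frac12$.

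If $p_1>\frac12$, let $J:=\{j\ge2\}$ and $p_*:=p_2$. Otherwise let $J$ contain all classes and $p_*:=p_1$. In both cases $p_*\ge q/K$. Let $z:=(1-p_1')/q$, which has mean $1$, and set
$$B:=\mathbb E\varphi(z),\qquad D:=\sum_{j\in J}\Big(\frac{p_j}{p_*}\Big)^\theta\,\mathbb E\varphi(r_j),\qquad Z:=1+\frac{B+D}{\tau}.$$

**Gain of the potential.** Since $q(p')\le qz$, the first term of $U$ has gain at least $q^\theta B$. The second has gain $K^{\theta-1}\sum_ip_i^\theta\,\mathbb E\varphi(r_i)\ge q^\theta D/K$. Therefore
$$\Delta_U\ge q^\theta\,\Gamma,\qquad\text{where}\quad\Gamma:=B+\frac DK+\frac{\Delta_H}{\bar H}. \tag{6}$$

**Upper bound on the entropy gain.** Each child has probability at least $\tau$. By (3), on each child and for all $j\in J$,
$$z\lesssim Z,\qquad \frac{p_j'}{p_*}\lesssim1+\Big(\frac{p_j}{p_*}\Big)^\theta\varphi(r_j)\le Z. \tag{7}$$
By Lemma 1.2, the classes in $J$ contribute $\lesssim c(p_*)Z^LD$ to (2). If $p_1>\frac12$, then $r_1\le2$, so Lemma 1.1 and (3) give $d(p_1',p_1)\lesssim q^2(z-1)^2\lesssim q^2Z\varphi(z)$. Hence
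$$\Delta_H\lesssim Z^L\Big(c(p_*)\,D+\mathbf 1\{p_1>\tfrac12\}\,q^2B\Big). \tag{8}$$

**Using weak learning.** We claim that
$$\Gamma\gtrsim\frac{\gamma^2}{\kappa}\,Z^{-L}. \tag{9}$$
There are three cases.

- *One-vs-all.* Lemma 2.2 gives $\Delta_H\gtrsim\gamma^2\big(c(p_*)+\mathbf 1\{p_1>\frac12\}q^2\big)$. By (8), $\gamma^2\lesssim Z^L(B+D)\le KZ^L\Gamma$.
- *All-pairs, with $p_1>\frac12$.* Here $\Delta_H\gtrsim\gamma^2c(p_*)$. By (8) and (4), $\gamma^2\lesssim Z^L\big(D+Bq^2/c(q/K)\big)\lesssim\kappa Z^L\Gamma$.
- *All-pairs, with $p_1\le\frac12$.* Here $p_2\ge1/(2K)$. By Lemma 2.2 and (4), $\Gamma\ge\Delta_H/\bar H\gtrsim\gamma^2c(1/K)/\bar H\gtrsim\gamma^2/\kappa$.

If $Z\ge2$, we also have $\Gamma\ge\tau(Z-1)/K\gtrsim(\gamma^2/\kappa)\,\tau Z$. Let $\nu:=1/(2L+2)$. The geometric mean of this bound and (9), with weights $1-\nu$ and $\nu$, is
$$\Gamma\gtrsim\frac{\gamma^2}{\kappa}\,\tau^{1-\nu}Z^{1/2}. \tag{10}$$
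If $Z<2$, then (10) follows from (9) alone.

**Cost of fragmentation.** It remains to show that
$$\big(\tau^{1-\delta}-\tau\big)U(p^1)+\big((1-\tau)^{1-\delta}-(1-\tau)\big)U(p^0)\le\Delta_U. \tag{11}$$
Take $c_0$ small enough that $\delta\le\nu$. By convexity in $\delta$, the first coefficient is at most $(\delta/\nu)\tau^{1-\nu}$. By Bernoulli's inequality, the second is at most $\delta\tau$. By (5) and (7), $U(p')\lesssim(qz)^\theta\lesssim q^\theta Z^{1/2}$ on both children.

The left side of (11) is thus $\lesssim\delta\,q^\theta\tau^{1-\nu}Z^{1/2}$. By (6) and (10), it is at most $\Delta_U$ when $c_0$ is small enough. ∎

### B.3 Proof of Proposition 2 and of the upper bound in Proposition 3

Let $\kappa$ and $\delta$ be as in Proposition 5, and run the learner for $t$ splits. If it stops earlier, its error is zero.

The total entropy $\sum_{\text{leaves}}mH(p)$ stays in $[0,\bar H]$, so some split has $m\Delta_H\le\bar H/t$. Let $T$ be the tree just before that split. By the greedy rule and Lemma 2.2, every impure leaf of $T$ satisfies $m\gamma^2c(q/K)\lesssim\bar H/t$, where $q=q(p)$.

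We have $c(q/K)\ge(q/K)^L$, $\bar H\lesssim M(1/K)\le K$ and $K/\gamma^2\lesssim1/\delta$. After decreasing $c_0$ if necessary, every leaf of $T$ therefore satisfies
$$m\,q^L\le\frac{\delta^{-(L+2)}}{t},\qquad\text{and hence}\qquad(m\,q^L)^\delta\le\tfrac43\,t^{-\delta}.$$

Prune $T$ at every topmost node with $q<\varepsilon/2$, and call the result $T'$. Proposition 5 applies at all internal nodes of $T'$. Thus $\sum_{\text{leaves of }T'}m^{1-\delta}U(p)$ is at most the value of $U$ at the root, which is at most $3$.

The leaves of $T'$ with $q<\varepsilon/2$ contribute at most $\varepsilon/2$ to its error. Every other leaf is a leaf of $T$. Since $\theta+L\delta\le1$, such a leaf satisfies
$$mq\le m^{1-\delta}q^\theta\,(mq^L)^\delta\le\tfrac43\,t^{-\delta}\,m^{1-\delta}U(p).$$
So $T'$ has error at most $\varepsilon/2+4t^{-\delta}$, and the final tree refines $T'$. Hence $\lceil(8/\varepsilon)^{1/\delta}\rceil$ splits suffice.

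This proves both upper bounds. Proposition 1 gives the lower bound in Proposition 2. ∎

### B.4 Proof of Proposition 6

Take $\sigma_0$ from Lemma 2.3, and truncate the plan at depth $n$.

**Instance.** Draw a class $y$ and its walk, which ends at a leaf $\omega$ of the truncated plan. There are two kinds of tests.

- Each internal node $v$ has a test $s_v$. It equals the branch taken at $v$ if the walk visits $v$, and an independent fair coin otherwise.
- Each certificate has an infinite sequence of tests. Given $y$ and $\omega$, these are independent bits with mean $\frac12+u_y(\omega)$.

As in §B.1, we restrict to outcomes in which all running averages converge to these means. The dominated convergence argument given there shows that the instance is all-pairs. Unused tests from one sequence are exchangeable, so each node has only finitely many rate vectors.

**The learner follows the plan.** Consider the set of inputs whose walk visits an internal node $v$. On this set, $s_v$ has gain at least $0.45g_v$. We check that every other test has smaller gain.

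By the martingale property, a certificate test has rates $\frac12+u_y(v)$, so its gain is at most $g_v/4$.

If $v'$ is outside the subtree of $v$, then $s_{v'}$ is constant or an independent fair coin, and its gain is zero.

If $v'$ lies $k\ge1$ levels below $v$, each class reaches it from $v$ with probability at most $0.55^k$. So $s_{v'}$ acts at $v$ as an $(i_{v'},\sigma)$-test with $\sigma\le0.55^k\sigma_{v'}$. By Lemma 2.3 and condition 2, its gain is at most
$$0.55\,(0.55^2\cdot1.1)^k\,g_{v'}\le0.55\,(0.55^2\cdot1.1\cdot2)^k\,g_v<0.4\,g_v .$$

By induction from the root, whenever the learner splits an internal node $v$ of the truncated plan, it uses $s_v$.

**Counting.** After $t$ splits, at most $t$ plan nodes at depth $n$ have been split, and each has mass at most $(2/3)^n$. Every other plan node at depth $n$ lies inside a leaf of the learner's tree. By superadditivity, the error is at least $e_n-t(2/3)^n$.

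Hence $N_H^{\rm pair}\ge\varepsilon(3/2)^n$. Proposition 1 gives $\ln(1/\varepsilon)\lesssim\ln N_H^{\rm pair}$, and the claim follows. ∎

### B.5 Proof of the lower bound in Proposition 3

For a node $v$ of a plan, let $W_y(v)$ be the product of the factors $1\pm\sigma_{v'}$ over the proper ancestors $v'$ that test class $y$. The sign is $+$ for branch $1$. Class $y$ reaches $v$ with probability $2^{-\mathrm{depth}(v)}W_y(v)$. Let $\mathbb P_0$ be the law of the walk driven by fair coins. Under $\mathbb P_0$, each $W_y$ is a martingale.

#### Case 1: $w$ is nonincreasing

Here $c(1/K)\ge K^{-2}$. The index does not depend on $\varepsilon$, and by (4) it is $\asymp\bar H/c(1/K)$. For $K<8$ the bound follows from Proposition 1, so assume $K\ge8$.

**The plan.** The prior is uniform. The plan runs in rounds $k=0,1,\dots$. During round $k$, we call $\ell_y:=2^kW_y$ the *level* of class $y$. A round consists of phases $i=1,\dots,K$, followed by a closing step.

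- Phase $i$ tests class $i$ repeatedly. It finishes when $\ell_i\le\frac12$. If $\ell_i\ge K$ happens first, the plan stops at a leaf.
- The first node of a phase is its *opening* node. The later nodes of that phase are *slow* if branch $1$ was taken at the opening node, and *fast* otherwise.
- The closing step tests class $K$ once. Branch $1$ is a leaf, and branch $0$ starts the next round.

As long as all biases are at most $0.1$, every round starts with levels in $[0.8,1]$. At an internal node testing class $i$, we have $\ell_i\in[0.45,K)$, and all other levels lie in $[0.45,1]$.

With $x:=\ell_i/K$, it follows that $p_i\asymp x$, $1-p_i\asymp1$, and $p_y\asymp1/K$ for $y\ne i$. Consequently,
$$Q_i(p)\asymp c(x)+x^2Kc(1/K),\qquad Q_y(p)\lesssim c(1/K)+K^{-2}\lesssim c(1/K)\quad(y\ne i). \tag{12}$$
In particular, $Q_i\gtrsim c(1/K)$ always, and $Q_i\lesssim c(1/K)$ when $\ell_i\le1$.

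Let $A$ be a large constant depending on $L$, and set $g:=A^2\gamma^2c(1/K)$. We choose $\sigma_v$ so that
$$g_v=\max\{g,\;A\gamma^2Q_{i_v}(p^v)\}\ \text{ at fast nodes},\qquad g_v=g\ \text{ at all other internal nodes}.$$
By induction on the depth, $\sigma_v\lesssim A\gamma$. So condition 1 of Proposition 6 holds for small $\gamma$.

Condition 2 is immediate unless the child $v'$ is fast. If its parent is also fast, it follows from Lemma 2.3. If its parent is the opening node, then $\ell_i\le1$ at $v'$, so $g_{v'}=g$ for large $A$.

**Certificates.** For $i<j$, let $u_i:=\gamma$ and $u_j:=-\gamma$. For every other class, let $u_y(v):=\gamma\,\xi(v)$, where $\xi$ equals $0$ at the start of each round and changes only as follows.

- After the opening node of phase $i$, it becomes $1$ on branch $1$ and $-1$ on branch $0$.
- After the opening node of phase $j$, it becomes $-1$ on branch $1$ and $2\xi+1$ on branch $0$.

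Both steps are fair coins for $y\notin\{i,j\}$, so they preserve the mean. Also $|\xi|\le3$.

At the closing step, $u_y$ returns to $0$ on branch $0$. On the leaf at branch $1$, we set $u_y$ to $\gamma\xi$ divided by the probability that class $y$ takes that branch. Then each $u_y$ is a martingale, and $|u_y|\le6\gamma\le\frac14$.

At an internal node, let $b_y:=u_y-\gamma\xi$. This vanishes for $y\notin\{i,j\}$, and $|b_y|\le4\gamma$. By Lemma 2.1, the certificate has gain $\lesssim b_i^2Q_i+b_j^2Q_j$. Consider the term of a class $y\in\{i,j\}$.

- If $y$ is not being tested, or the node is an opening or closing node, the term is $\lesssim g/A^2$ by (12).
- If $y$ is tested at a fast node, the term is $\lesssim g_v/A$.
- If $y$ is tested at a slow node, then $b_y=0$ by the choice of $\xi$.

Condition 3 therefore holds for large $A$.

**Duration of a round.** We work under $\mathbb P_0$, from any node that starts a round. Let $T$ be the number of steps until phase $K$ finishes or some level reaches $K/2$, whichever comes first.

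Before time $T$, a step in phase $i$ replaces $x=\ell_i/K$ by $x(1\pm\sigma_v)\le0.55$. By Lemma 1.1, it decreases $h(x)$ in expectation by $\asymp\sigma_v^2c(x)$. By (12), it thus decreases
$$F(x):=h(x)+Kc(1/K)\,x(1-x)$$
in expectation by $\asymp g_v\ge g$.

By Lemma 1.3 and (4), $0\le F\lesssim\bar H$, and $F\lesssim\bar H/K$ at the start of a phase. Apply optional stopping to the current phase and to each later phase. This shows that, from any node, the expected time remaining until $T$ is $\lesssim\bar H/g$.

We next show that $\mathbb E_0T\gtrsim\bar H/g$. By the maximal inequality, a phase reaches level $K/2$ with probability at most $2/K$. So, with probability at least $\frac12(1-2/K)^K\ge0.05$, phase $i$ starts before $T$ and is slow.

Its slow part starts at some $x_0\in[0.8/K,1.1/K]$. Stop it when $\ell_i$ leaves $(\frac12,\frac K2)$, and call the final value $x_1$. Since $\mathbb E_0x_1=x_0$, we have $x_1\ge\frac12$ with probability at least $0.3/K$. The expected decrease of $h$ is therefore
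$$\mathbb E_0\,d(x_1,x_0)\ge\frac{0.3}K\,d(\tfrac12,x_0)\ge\frac{0.3}{4K}\int_{1.1/K}^{1/4}w\ \gtrsim\ \frac{M(1/K)}K\asymp\frac{\bar H}K .$$
Each slow step accounts for $\lesssim g$ of this decrease. Summing over the $K$ phases gives $\mathbb E_0T\gtrsim\bar H/g$.

For small $\gamma$, we can thus fix an integer $T_0\asymp\bar H/g$ such that $\mathbb E_0T\ge2T_0$ from every starting node. Then
$$T_0\le\mathbb E_0(T-T_0)_+\lesssim\mathbb P_0(T>T_0)\,\bar H/g,$$
so $\mathbb P_0(T>T_0)\gtrsim1$.

On this event, the tested level at time $T_0$ is below $K/2$. Every phase ends almost surely, since its level is a bounded martingale whose step sizes are bounded below. By the maximal inequality, the walk goes on to start the next round with probability at least $\frac12(1-1/K)^K\cdot\frac12$. So each round lasts more than $T_0$ steps and leads to another round, with conditional probability at least some $c_1\gtrsim1$.

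**Conclusion.** Consider the nodes that start round $k$ after $k$ such rounds. They are disjoint, have depth at least $kT_0$, and have total $\mathbb P_0$-probability at least $c_1^k$. At each of them $W_y\ge0.8\cdot2^{-k}$ for all $y$, so $m_vq(p^v)\ge0.7\cdot2^{-k}\,2^{-\mathrm{depth}(v)}$.

By superadditivity, $e_{kT_0}\ge0.7\,(c_1/2)^k$. This is at least $2\varepsilon$ for some $k\asymp\ln(1/\varepsilon)$. Proposition 6 gives
$$\ln N_H^{\rm pair}\gtrsim T_0\ln\frac1\varepsilon\asymp\frac{\kappa_H(K)}{\gamma^2}\ln\frac1\varepsilon .$$

#### Case 2: $w$ is nondecreasing

Here $w\le1$ and $M(1/K)\asymp1$, so $\kappa_H(K,q)\asymp q^2/c(q/K)\ge1$.

**The plan.** Fix $q\le\frac12$. The prior puts mass $1-q$ on class $1$ and $q/(K-1)$ on each other class. While $|\ln W_1|<2$, the plan tests class $1$ with the constant bias
$$\sigma:=\frac{A\gamma\sqrt{c(q/K)}}{q}\le A\gamma,$$
where $A$ is a large constant. It stops otherwise. Conditions 1 and 2 hold for small $\gamma$, the latter by Lemma 2.3.

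At internal nodes, $p_1\asymp1$, $1-p_1\asymp q$ and $p_2=\dots=p_K\asymp q/K$. Hence $g_v\gtrsim\sigma^2q^2=A^2\gamma^2c(q/K)$.

**Certificates.** For distinct $j,l\ge2$, take the constants $u_j=2\gamma$, $u_l=-2\gamma$, and $u_y=0$ otherwise. This certifies both $\{j,l\}$ and $\{1,j\}$, so all pairs are covered because $K\ge3$. Since $p_j=p_l$, the corresponding test has $\tau=\frac12$. Its gain is $\lesssim\gamma^2c(q/K)$ by Lemma 2.1, so condition 3 holds for large $A$.

**Conclusion.** Let $T_0:=\lceil\sigma^{-2}\rceil$. Under $\mathbb P_0$, the increments of $\ln W_1$ are $\pm\operatorname{artanh}\sigma+\frac12\ln(1-\sigma^2)$. By Donsker's theorem, as $\sigma\to0$, a block of $T_0$ steps converges to Brownian motion with drift $-\frac12$ on $[0,1]$.

So there is an absolute constant $c_1>0$ with the following property for small $\sigma$. With probability at least $c_1$, the displacement during a block stays in $(-1,1)$ and ends with a prescribed sign. In each block, prescribe the sign that points toward $0$. Then $|\ln W_1|<2$ throughout $k$ blocks with probability at least $c_1^k$.

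Each node reached in this way has $m_vq(p^v)\gtrsim q\,2^{-kT_0}$. Thus $e_{kT_0}\gtrsim q\,c_1^k$. If $q\ge C_0\varepsilon$ for a large constant $C_0$, Proposition 6 gives
$$\ln N_H^{\rm pair}\gtrsim T_0\ln\frac q\varepsilon\asymp\frac{\kappa_H(K,q)}{\gamma^2}\ln\frac q\varepsilon .$$
The choices $q=\sqrt\varepsilon$ and $q=C_0\varepsilon$ yield the two terms of the lower bound. ∎

### B.6 Proof of Proposition 4

The function $w$ is positive and continuous on $(0,1]$, so $\kappa_H(K)<\infty$ if and only if $\inf w>0$. Part 1 follows by dividing Proposition 3 by $\ln(1/\varepsilon)$ and letting $\varepsilon\to0$.

For part 2, we must show that the series converges if and only if $M(0)<\infty$. If $w$ is nondecreasing, then $M(0)\le1$ and $\kappa_H(K)\gtrsim K^2$, so both statements hold.

If $w$ is nonincreasing, write $M_K:=M(1/K)$. Then $M_{K+1}-M_K\asymp w(1/K)/K^2$, so
$$\frac1{\kappa_H(K)}\asymp\frac{M_{K+1}}{M_K}-1 .$$
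These positive terms are summable if and only if $\prod_KM_{K+1}/M_K$ is finite, that is, if and only if $M(0)<\infty$. ∎
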